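# Blocking-Augmented Sampling at an Exponential Rate: Matching the Optimal Allocation for Approximate Join Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregating over a semantic join requires an expensive Oracle call for every tuple examined. Blocking-augmented sampling (BaS), due to Zhu, Jin, Mo and Kang, uses a pilot of $b_1$ calls to decide which strata to label completely and which to sample. Their main theorem bounds its relative excess mean squared error (MSE) over the best such decision by $O(b_1^{-1/2})$. The bound holds with high probability and does not charge for the pilot.

We propose Hedged BaS (HBaS), whose relative excess MSE is *exponentially small* in $b_1$, with no assumption on the gap between competing allocations. HBaS has two stages and is exactly unbiased. Its guarantee concerns the unconditional MSE, with the pilot charged to the budget. A variant is strictly better than every BaS allocation once the pilot is logarithmic in the size of the join. We also prove two lower bounds. Rules that only select a BaS allocation cannot improve on $b_1^{-1/2}$, and no unbiased algorithm, however adaptive, can improve our exponent by more than a constant factor.

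## 1 Introduction

Language and vision models let analysts join tables on conditions written in natural language. For example, an insurer can total the claims that concern recalled products:

```sql
SELECT SUM(c.amount) FROM claims AS c JOIN recalls AS r
ON NL('{c.text} reports the defect described in {r.text}')
```

An exact answer needs one call to a model, the *Oracle*, for each pair of records. With a budget of only $b$ calls, the system must choose where to spend them.

**Blocking-augmented Sampling.** Zhu et al. [1] stratify the cross product by embedding similarity. Each high-similarity stratum is either *blocked*, meaning labeled in full, or sampled with importance weights. A pilot of size $b_1$ selects the blocked set. They show that the selected set has MSE within a factor $1+O(b_1^{-1/2})$ of the best one.

**Adaptive Neyman Allocation.** One can instead learn a sample size for every stratum. This approach yields polynomial rates, and against its own benchmark the relative excess cannot in general fall below order $1/b$ [7, 8].

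**Hedged BaS.** Selection is slow because blocking and sampling a stratum can be nearly tied. Near a tie, however, a third action beats both by a constant margin: label an intermediate fraction of the stratum, without replacement. The pilot therefore needs only constant accuracy, which it misses with exponentially small probability. The same margin pays for reusing the pilot without bias and for rounding the sample sizes.

Our contributions are the following. Here $K$ is the number of strata that can be blocked, and $H$ and $\Gamma$ are explicit instance parameters that involve no gap (§5).

1. We design HBaS and bound its relative excess MSE over the best BaS allocation of the *entire* budget by $O(K\Gamma e^{-cb_1/H})$. Up to the same remainder, it is also within a prescribed factor $1+\xi$ of the best Neyman allocation with blocking (Theorem 2).
2. We show that a variant strictly outperforms every BaS allocation with a logarithmic pilot. We also sharpen the comparison with standalone sampling in [1] (Theorem 3).
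3. We prove that $b_1^{-1/2}$ cannot be improved by selection (Theorem 4), and that the minimax excess of unbiased algorithms is $e^{-\Theta(b/H)}$ (Theorem 5).

## 2 Query Semantics

**Oracle.** Let $D$ be the cross product of the tables. A tuple $s$ has a known attribute $g(s)$ and an unknown label $O(s)\in\{0,1\}$. Put $y(s)=g(s)O(s)$. A `SUM` query asks for $T=\sum_{s\in D}y(s)$, and `COUNT` is the case $g=1$. An algorithm may read at most $b$ labels on every execution, where $b$ is an integer. Labels are cached.

**Strata.** Similarity scores give weights $W(s)>0$ that sum to one. As in [1], $D$ is partitioned into $D_0,\dots,D_K$ with $K\ge1$. The strata have sizes $N_i$ and total weights $w_i$. For a fixed $\alpha\in(0,1)$,
$$\sum_{i\ge1}N_i\le\alpha b,\qquad \rho:=1-\alpha .$$

**Draws.** A *draw* from $D_i$ picks $s$ with probability $W(s)/w_i$ and returns $Z_i=w_i\,y(s)/W(s)$. Its mean is the stratum total $T_i$. We write $\sigma_i^2$ for its variance and $L_i$ for its range, the maximum minus the minimum. We assume $\sigma_0>0$, since otherwise the optimal MSE is zero.

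## 3 Background

### 3.1 Blocking-augmented Sampling

For a blocked set $\beta\subseteq\{1,\dots,K\}$, BaS assigns $t_i(\beta)=N_i$ calls to each $i\in\beta$. It divides the remaining calls in proportion to weight [1, Algorithm 4]. The sample sizes and the resulting MSE are
$$t_i(\beta)=\Big(b-\sum_{j\in\beta}N_j\Big)\frac{w_i}{\sum_{j\notin\beta}w_j}\quad(i\notin\beta),\qquad F_b(\beta)=\sum_{i\notin\beta}\frac{\sigma_i^2}{t_i(\beta)} .$$
Let $b_2=b-b_1$. The main theorem of [1, §6.1] states that, with high probability, the set $\hat\beta$ chosen from the pilot satisfies
$$F_{b_2}(\hat\beta)\le\big(1+O(b_1^{-1/2})\big)\min_\beta F_{b_2}(\beta).\tag{1}$$

**Limitations.** Both sides of (1) describe the second stage alone. The bound does not account for the cost of the pilot, the error after a misleading pilot, or the dependence created by merging the stages.

**Benchmarks.** At exponential precision, rounding matters. We round every allocation $(t_i)$ of total $b$, ours and the benchmark's, in the same way. With one independent uniform $U\in[0,1)$, put
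$$n_i=\lfloor t_i+U\rfloor\quad(i\ge1),\qquad n_0=b-\sum_{i\ge1}n_i .\tag{2}$$
Then $\mathbb E n_i=t_i$. The MSE of the best BaS allocation, known in advance and given the whole budget, is
$$\mathrm{OPT}=\min_\beta\sum_{i\notin\beta}\sigma_i^2\,\mathbb E\frac1{n_i(\beta)} .$$
The minimum excludes sets for which some $n_i$ can be nonpositive.

Our second benchmark, $\mathrm{NEY}$, is the infimum of $\sum_{i\notin\beta}\sigma_i^2/t_i$ over all $\beta$ and all real $t_i>0$ with $\sum_{i\notin\beta}t_i+\sum_{i\in\beta}N_i=b$. By the definitions and Jensen's inequality,
$$\sigma_0^2/b\le \mathrm{NEY}\le\min_\beta F_b(\beta)\le \mathrm{OPT}.\tag{3}$$

### 3.2 Random-group Sampling

We use the scheme of Rao, Hartley and Cochran [2]. To take $n$ tuples from a set $A\subseteq D_i$ of size $N\ge2$, split $A$ uniformly at random into $n$ groups $A_j$ whose sizes differ by at most one. Independently pick one tuple $s_j$ from each group, with probability proportional to $W$. Return $\sum_jW(A_j)\,y(s_j)/W(s_j)$.

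The next lemma follows from their variance formula. Appendix A.1 gives the short proof.

**Lemma 1.** *This estimator is unbiased for the total of $A$. Its variance is at most $\sigma_i^2\varphi(N,n)$, where*
$$\varphi(N,n):=\frac{\sum_j|A_j|(|A_j|-1)}{N(N-1)}\le\frac N{N-1}\Big(\frac1n-\frac3{4N}\Big).$$
*If $n\ge N/3$, then also $\varphi(N,n)\le \dfrac{3(N-n)}{N(N-1)}$.*

## 4 An Efficient Algorithm with Guarantees

**Intuition.** Suppose that one Oracle call is worth $\theta^2$ units of variance, and put $x=\sigma_i/(\theta N_i)$. Measure the cost of an action, per tuple, as calls plus variance divided by $\theta^2$.

- Blocking costs $1$.
- Making $fN_i$ draws costs $x^2/f+f\ge2x$.
- Labeling a fraction $u$ without replacement costs roughly $x^2(1/u-1)+u$. At $u=x$ this is $2x-x^2$.

When the first two actions tie, $x\le1/2$, and the third is strictly cheaper than both. It remains cheaper if $x$ is slightly misestimated. This margin vanishes as $x\to0$, so strata for which sampling is clearly right are treated exactly as in BaS.

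**Parameters.** Fix $\xi\in(0,1]$, and set $\delta=\xi\rho^2/32$ and $u_0=\rho^2\delta/16$. Define
$$\nu_i=b\,w_i/w_0,\qquad \pi_0=1,\qquad \pi_i=\min\{\nu_i,N_i\}/b\quad(i\ge1),$$
$$u(x)=\min\big\{1,\ \max\{u_0,\ x,\ 10x-\tfrac92\}\big\}.$$
Thus $\nu_0=b$. The function $u$ is continuous and nondecreasing, and it equals $1$ for $x\ge0.55$.

**Pilot Sampling.** Take two independent pilots $P$ and $P'$, each with $m_i=\lfloor b_1\pi_i/4\rfloor$ draws from $D_i$. Together they use at most $b_1$ calls. Let $\bar Z_i$ and $\bar Z_i'$ be their means. Let $\hat\sigma_i^2$ be the average of $(Z-\tilde Z)^2/2$ over $\lfloor m_i/2\rfloor$ disjoint pairs $(Z,\tilde Z)$ of the draws from $D_i$ in $P$.

**Pooling.** The *pool* consists of $D_0$ and the strata that look much cheaper to sample than to block:
$$S=\{0\}\cup\Big\{i\ge1:\ \frac{b^2\hat\sigma_i^2}{\hat\sigma_0^2\,\nu_i}+\nu_i\le\delta N_i\Big\}.$$
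Put $w_S=\sum_{i\in S}w_i$ and $\hat\sigma_S^2=w_S\sum_{i\in S}\hat\sigma_i^2/w_i$.

**Hedging.** Find the pool budget $t_S>0$ that solves
$$t_S+\sum_{i\notin S}N_i\,u(\hat x_i)=b,\qquad \hat x_i=\frac{\hat\sigma_i\,t_S}{\hat\sigma_SN_i}.\tag{4}$$
The left side is continuous, strictly increasing and unbounded in $t_S$, and it is less than $b$ at zero. Hence there is exactly one solution. Set
$$t_i=t_Sw_i/w_S\quad(i\in S),\qquad t_i=N_iu(\hat x_i)\quad(i\notin S).$$
If $\hat\sigma_0=0$, use instead $S=\{0\}$, $t_i=N_i$ for $i\ge1$, and $t_0=b-\sum_{i\ge1}N_i$. Round by (2) to obtain $(n_i)$.

**Sampling+Blocking.** For $i\in S$, let $Y_i$ be the mean of $n_i-2m_i$ fresh draws.

For $i\notin S$, suppose the pilots labeled $k_i\le2m_i$ distinct tuples of $D_i$. Let $Y_i$ be their exact total plus a random-group estimate of the rest, with $n_i-k_i$ groups. When $n_i=N_i$, this blocks the stratum.

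In both cases stratum $i$ uses at most $n_i$ calls, pilots included.

**Estimation.** Let $a_i=m_i/n_i$ for $i\in S$, and $a_i=0$ otherwise. Compute $a_i'$ by the same rule from $P'$, with the same $U$. This needs no further calls. Return
$$\hat T=\sum_{i=0}^K\Big[a_i'\,\bar Z_i+a_i\,\bar Z_i'+(1-a_i-a_i')\,Y_i\Big].\tag{5}$$
Each pilot thus receives a weight chosen by the other.

**Algorithm Complexity.** The allocation step solves one piecewise-linear equation with $O(K)$ breakpoints per pilot. It takes $O(K\log K)$ arithmetic operations and involves no search over subsets.

## 5 Theoretical Analysis of HBaS

**Notation.** Let $\pi_{\min}=\min_i\pi_i$, $\omega_0=0$, and $\omega_i=\pi_iN_i/b$ for $i\ge1$. Define
$$H=\max_i\frac{L_i^2}{\pi_i(\sigma_i^2+\omega_i\sigma_0^2)},\qquad \Gamma=\sum_i\frac{\sigma_i^2}{\pi_i\sigma_0^2}.$$
Both are finite for every instance. The parameter $H$ is the pilot size at which the variances become visible to constant accuracy. Because of the term $\omega_i\sigma_0^2$, it stays bounded as $\sigma_i\to0$ for $i\ge1$. The parameter $\Gamma$ bounds the damage done by a misleading pilot.

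Positive constants $c,C$ depend only on $\alpha$ and $\xi$.

### 5.1 HBaS Converges Exponentially to the Optimal Allocation

**Theorem 2.** *There is $\varepsilon=\varepsilon(\alpha,\xi)>0$ such that the following holds for every instance. If*
$$\frac{8}{\rho\,\pi_{\min}}\le b_1\le\varepsilon b,\tag{6}$$
*then HBaS makes at most $b$ Oracle calls, $\mathbb E\hat T=T$, and*
$$\mathrm{MSE}(\hat T)\le\min\{\mathrm{OPT},\,(1+\xi)\mathrm{NEY}\}+CK\Gamma e^{-cb_1/H}\,\frac{\sigma_0^2}{b}.$$
*In particular,*
$$\frac{\mathrm{MSE}(\hat T)-\mathrm{OPT}}{\mathrm{OPT}}\le CK\Gamma e^{-cb_1/H}.$$
*Suppose also that $\mathbb E(Z_i-T_i)^4\le\kappa\sigma_i^4$ for all $i$ and a known $\kappa$. Then the same bounds hold with $\kappa/\pi_{\min}$ in place of $H$, when $\hat\sigma_i^2$ is computed by a median of means.*

The bound contains no term $b_1/b$ for the cost of the pilot. We may therefore take $b_1=\lfloor\varepsilon b\rfloor$, which makes the excess exponentially small in the whole budget.

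Intuitively, after an accurate pilot every departure from the optimal BaS allocation lowers the variance, in proportion to the size of the departure. The losses from rounding and pilot reuse are proportional to the same quantity, with a smaller coefficient. The proof is in Appendices A.2–A.4.

### 5.2 HBaS Outperforms or Matches BaS and WWJ

Weighted Wander Join (WWJ) is the standalone sampler of [1]. It averages $y(s)/W(s)$ over $b$ independent tuples $s\sim W$.

**Theorem 3.** *Assume (6), and let $R=CK\Gamma e^{-cb_1/H}$.*

1. $\mathrm{MSE}(\hat T)\le(1+R)\min_\beta F_{b_2}(\beta)$.
2. $\mathrm{MSE}(\hat T)\le\big(1+R+C(\pi_{\min}b)^{-2}\big)\min_\beta F_b(\beta)$, *and* $\min_\beta F_b(\beta)\le\mathrm{MSE}^{(\mathrm{WWJ})}$.
3. *Suppose $N_0\ge b$, and compute $Y_0$ by random-group sampling from all of $D_0$ with $n_0-2m_0$ groups. If $b_1\ge CH\log(2K\Gamma N_0/b)$, then $\mathrm{MSE}(\hat T)<\mathrm{OPT}$.*

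Part 1 is the direct counterpart of (1). For fixed instance parameters, Part 2 replaces the remainder $O(b^{-1}b_1^{-1/2})$ of [1, §6.2] by an exponentially small term plus a rounding term $O(b^{-3})$. Part 3 removes the excess altogether. The proof is in Appendix A.5.

### 5.3 The Rates Cannot Be Improved

Let $\mathcal C(\bar H)$ be the class of `SUM` instances with $\max\{H,\Gamma,1/\pi_{\min}\}\le\bar H$. We first show that no sharper analysis of BaS could give Theorem 2.

**Theorem 4.** *Let $K=1$, let $\alpha b\ge2$ be an integer, and let $b_1\ge1$. For every rule that selects $\hat\beta$ after $b_1$ Oracle calls, there is an instance in $\mathcal C(C)$ on which*
$$\mathbb P\Big[F_b(\hat\beta)\ge\big(1+cb_1^{-1/2}\big)\min_\beta F_b(\beta)\Big]\ge\tfrac13 .$$

The second lower bound allows any sampling design and any number of stages.

**Theorem 5.** *Let $\alpha b/K\ge4/\rho$ be an integer, and let $\bar H\ge128K/(\alpha\rho^2)$. Consider any algorithm that makes at most $b$ Oracle calls and is unbiased for every labeling. There is an instance in $\mathcal C(\bar H)$, with $N_1=\dots=N_K=\alpha b/K$, on which*
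$$\frac{\mathrm{MSE}-\mathrm{OPT}}{\mathrm{OPT}}\ge\frac{\alpha}{8K}\exp\Big(-\frac{128\,b}{\rho^2\bar H}\Big).$$

Under these hypotheses, Theorems 2 and 5 show that the minimax relative excess of unbiased algorithms over $\mathcal C(\bar H)$ is $e^{-\Theta(b/\bar H)}$ for $b\ge C\bar H\log\bar H$. Two stages attain it. The proofs are in Appendices A.6 and A.7.

## 6 Related Work

**AQP for unstructured data.** ABae [10] uses a pilot to allocate samples among proxy-score strata. BaS [1] adds blocking for joins and is the closest work to ours. We take its model, its stratification and its benchmark.

**Adaptive stratified sampling.** Optimal allocation goes back to Neyman [3], and completely enumerated strata are standard in surveys [4, 19]. Étoré and Jourdain [5] and Morikawa et al. [9] learn the Neyman allocation asymptotically. Carpentier et al. [6], Yu et al. [7] and Zhao [8] give polynomial finite-sample rates, and the last two also give polynomial lower bounds. Their benchmark varies continuously with the unknown variances, so those lower bounds do not conflict with Theorem 2. Our exponential rate is relative to $\mathrm{OPT}$, and relative to $\mathrm{NEY}$ we keep the factor $1+\xi$.

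**Pilot reuse.** Pooling the stages of an adaptive design can introduce bias [11]. Known remedies count the pilot tuples exactly [12] or combine the stages with weights fixed in advance [13]. We use the first remedy outside the pool. Inside it, we use the sample-swapping idea now called cross-fitting [14]. What we add is a bound on its cost that vanishes at the optimal allocation.

**Fast rates in learning.** Mixing predictors can converge faster than selecting one [15]. An option to abstain, priced below a random guess, gives fast rates without a margin assumption [16]. Partial labeling plays a similar role here. Our proof of Theorem 5 uses the Chapman–Robbins argument [17] with a random sample size, in the spirit of Wolfowitz [18].

## 7 Conclusion

Allowing partial labeling improves the convergence of blocking-augmented sampling from $b_1^{-1/2}$ to an exponential rate, and the exponent is optimal up to a constant among unbiased algorithms. Our results concern the MSE of `SUM` and `COUNT`, against benchmarks that sample with replacement as in the analysis of [1]. We do not treat `AVG` or confidence intervals. The constants in our proofs are conservative, and we have not evaluated HBaS experimentally.

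## A Theoretical Justification

In A.1–A.5 we assume (6). Until the last step of A.4, the constants $c,C$ do not depend on $\varepsilon$. We take $\varepsilon$ small enough, in terms of $\alpha$ and $\xi$, for the finitely many inequalities below.

### A.1 Setup

**Proof of Lemma 1.** For a set $A'$ of tuples, let
$$Q(A')=\sum_{\{s,s'\}\subseteq A'}W(s)W(s')\Big(\frac{y(s)}{W(s)}-\frac{y(s')}{W(s')}\Big)^2 .$$
This is the variance of one weighted draw from $A'$. Hence $Q(A)\le Q(D_i)=\sigma_i^2$.

Given the groups, the estimator is unbiased with variance $\sum_jQ(A_j)$. A fixed pair shares a group with probability $\varphi(N,n)$, so the variance is $\varphi(N,n)Q(A)$.

Balanced groups satisfy $\sum_j|A_j|^2\le N^2/n+n/4$. Since $n\le N$, this gives the first bound. If $n\ge N/3$, then every $|A_j|\le3$, and $\sum_j(|A_j|-1)=N-n$ gives the second. ∎

**Sample sizes.** For $i\in S$ we have $t_i=\nu_it_0/b\le\nu_i$, and $\nu_i\le\delta N_i$ if $i\ge1$. Thus $t_i\le N_i$ for all $i\ge1$, which gives $t_0\ge\rho b$. For every pilot, therefore,
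$$\rho\nu_i\le t_i\le\nu_i=\pi_ib\quad(i\in S),\qquad u_0N_i\le t_i\le N_i\quad(i\notin S).\tag{7}$$
Condition (6) gives $m_i\ge2$ and $\pi_ib\ge8/\varepsilon$. Since $\sum_{i\ge1}\pi_i\le\alpha$, it also gives $K\le1/\pi_{\min}\le\varepsilon b/8$. Rounding moves $t_i$ by at most $1$ for $i\ge1$, and $t_0$ by at most $K$. Hence every rounded allocation satisfies
$$|n_i-t_i|+2m_i\le\varepsilon\pi_ib .\tag{8}$$
In particular HBaS has $n_i\ge3m_i$, so it is well defined and $a_i,a_i'\le1/3$.

**The optimal allocation.** Let $\beta^*$ attain $\mathrm{OPT}$. Denote its sample sizes by $t_i^*$, and their roundings with the same $U$ by $n_i^*$. Comparing with $\beta=\{1,\dots,K\}$ gives $\sigma_0^2/t_0^*\le\mathrm{OPT}\le\sigma_0^2/(\rho b)$. Hence
$$\ell_i:=\nu_it_0^*/b\in[\rho\nu_i,\nu_i]\quad\text{for all }i,\qquad t_i^*=\ell_i\quad\text{for }i\notin\beta^*.\tag{9}$$

**Notation.** Put $\eta=\sigma_0^2/b^2$. For $i\ge1$, put
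$$r_i=\frac{\sigma_i^2}{\eta\nu_iN_i},\qquad q_i=r_i+\frac{\nu_i}{N_i}.$$
The pooling rule tests whether the plug-in estimate of $q_i$ is at most $\delta$. Define the deterministic set
$$S^*=\{0\}\cup\{i\ge1:\ i\notin\beta^*,\ q_i\le2\delta\}.$$
Let $a_i^*=m_i/n_i^*$ for $i\in S^*$, and $a_i^*=0$ otherwise. These weights depend only on $U$.

The following quantities depend only on $P$:
$$v_i=\sigma_i^2\max_{0\le k\le2m_i}\mathbb E_U\,\varphi(N_i-k,n_i-k)\quad(i\notin S),$$
$$V^\circ=\sum_{i\in S}\frac{\sigma_i^2}{t_i}+\sum_{i\notin S}v_i,\qquad V=\sum_{i\in S}\sigma_i^2\,\mathbb E_U\frac1{n_i}+\sum_{i\notin S}v_i,$$
$$J=\sum_i\frac{\sigma_i^2}{m_i}\,\mathbb E_U(a_i-a_i^*)^2 .$$

### A.2 The Cost of Reusing the Pilot

**Lemma 6.** *The estimator $\hat T$ is unbiased, and $\mathrm{MSE}(\hat T)\le\mathbb E[V+10J]$.*

*Proof.* Let $X=\sum_ia_i'(\bar Z_i-T_i)$ and $X'=\sum_ia_i(\bar Z_i'-T_i)$. Then $X$ has mean zero given $(P',U)$, and $X'$ has mean zero given $(P,U)$. Given $(P,P',U)$, the $Y_i$ are independent with means $T_i$. So $\hat T$ is unbiased, and
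$$\mathrm{MSE}(\hat T)=2\mathbb E[XX']+\sum_i\mathbb E\Big[\frac{\sigma_i^2(a_i^2+a_i'^2)}{m_i}+(1-a_i-a_i')^2\operatorname{Var}(Y_i\mid P,P',U)\Big].\tag{10}$$

For the cross term, let $\tilde X$ and $\tilde X'$ be the same sums with weights $a_i'-a_i^*$ and $a_i-a_i^*$. The difference $X-\tilde X$ is a function of $(P,U)$, so it is orthogonal to $X'$. The difference $X'-\tilde X'$ is a function of $(P',U)$, so it is orthogonal to $\tilde X$. Therefore
$$\mathbb E[XX']=\mathbb E[\tilde X\tilde X']\le\tfrac12\mathbb E[\tilde X^2+\tilde X'^2]=\mathbb EJ .$$

For $i\in S$, substituting $a_i=m_i/n_i$ shows that the bracket in (10) equals
$$\frac{\sigma_i^2}{n_i}+\sigma_i^2(a_i-a_i')^2\Big(\frac1{m_i}+\frac1{n_i-2m_i}\Big).$$
The last factor is at most $2/m_i$. For $i\notin S$ we have $a_i=0$, and the bracket is at most
$$\sigma_i^2\varphi(N_i-k_i,n_i-k_i)+\sigma_i^2(a_i-a_i')^2/m_i .$$
Here $k_i$ does not depend on $U$, so the first term averages over $U$ to at most $v_i$.

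Finally, $(a_i-a_i')^2\le2(a_i-a_i^*)^2+2(a_i'-a_i^*)^2$. Hence the sum in (10) is at most $\mathbb EV+8\mathbb EJ$. ∎

### A.3 Departures from the Optimal Allocation Are Profitable

Call $P$ *accurate* if
$$|\hat\sigma_i^2-\sigma_i^2|\le\varepsilon(\sigma_i^2+\omega_i\sigma_0^2)\quad\text{for all }i .\tag{11}$$
Throughout this subsection $P$ is accurate. In particular $\hat\sigma_0>0$. Define
$$\sigma_S^2=w_S\sum_{i\in S}\frac{\sigma_i^2}{w_i}=\Big(\sum_{i\in S}\nu_i\Big)\Big(\sum_{i\in S}\frac{\sigma_i^2}{\nu_i}\Big),\qquad\theta=\frac{\sigma_S}{t_S},\qquad x_i=\frac{\sigma_i}{\theta N_i}.$$

**Lemma 7.** *The following hold.*

1. *$q_i\le2\delta$ for $i\in S\setminus\{0\}$, and $q_i\ge\delta/2$ for $i\notin S$.*
2. *$\eta b\le\sum_{i\in S}\sigma_i^2/\nu_i\le(1+2\delta)\eta b$, and $\eta\le\theta^2\le2\eta/\rho^2$.*
3. *$|\hat x_i^2-x_i^2|\le C\varepsilon(1+x_i^2)$ for $i\notin S$.*

*Proof.* For $i\ge1$ we have $\omega_i\sigma_0^2=\eta N_i\min\{\nu_i,N_i\}$. By (11), the plug-in estimate of $r_i$ is therefore within $C\varepsilon(1+r_i)$ of $r_i$. This proves Part 1.

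Next, $\sum_{i\in S}\sigma_i^2/\nu_i=\eta b+\eta\sum_{i\in S\setminus\{0\}}r_iN_i$, which gives the first claim of Part 2. The second follows from $\theta^2=t_S^{-1}\sum_{i\in S}\sigma_i^2/t_i$, from (7), and from $\rho b\le t_S\le b$.

For Part 3, (11) gives
$$\sum_{i\in S}\frac{|\hat\sigma_i^2-\sigma_i^2|}{\nu_i}\le\varepsilon\sum_{i\in S}\frac{\sigma_i^2}{\nu_i}+\varepsilon\eta\sum_{i\ge1}N_i\le2\varepsilon\sum_{i\in S}\frac{\sigma_i^2}{\nu_i}.$$
Thus $|\hat\sigma_S^2/\sigma_S^2-1|\le2\varepsilon$. Since $\theta^2\ge\eta$, we also have $|\hat\sigma_i^2/(\theta N_i)^2-x_i^2|\le\varepsilon(x_i^2+1)$. The claim follows from $\hat x_i=(\sigma_S/\hat\sigma_S)\,\hat\sigma_i/(\theta N_i)$. ∎

For $i\notin S$, write $u_i=t_i/N_i$. The cost per tuple of our action is
$$e_i=\frac{v_i}{\theta^2N_i}+u_i .$$

**Lemma 8.** *Let $\mu=u_0^2/2$. For every $i\notin S$,*
$$e_i\le1-\mu(1-u_i)\qquad\text{and}\qquad e_i\le\max\{2x_i,4u_0\}-\mu .$$

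*Proof.* Drop the index $i$. By (8), for $0\le k\le2m$ we have $|n-k-uN|\le\varepsilon N$ and $N-k\ge(1-\varepsilon)N$. Also $N\ge8/\varepsilon$ and $u\ge u_0$. Lemma 1 and $\mathbb E_Un=uN$ then give
$$e\le x^2\Big(\frac1u-\frac34+C\varepsilon\Big)+u,\tag{12}$$
$$e\le3(1+C\varepsilon)x^2(1-u)+u\qquad\text{if }u\ge\tfrac12 .\tag{13}$$
By Lemma 7, $\hat x\le1$ implies $|x^2-\hat x^2|\le C\varepsilon$. If also $\hat x\ge u_0$, then $|x-\hat x|\le C\varepsilon$. We consider four cases.

*Case 1: $\hat x\le u_0$.* Here $u=u_0$, and (12) gives $e\le2u_0+C\varepsilon\le3u_0$.

*Case 2: $u_0<\hat x\le1/2$.* Here $u=\hat x$, and (12) gives
$$e\le2u-\tfrac34u^2+C\varepsilon\le\min\{1,2x\}-\mu .$$

*Case 3: $1/2<\hat x<0.55$.* Since $3(0.55)^2=0.9075$, (13) gives $e\le1-0.09(1-u)$. Moreover $2\hat x-1=(u-\frac12)/5$. Hence
$$2x-e\ge0.2(u-\tfrac12)+0.09(1-u)-C\varepsilon\ge0.04 .$$

*Case 4: $\hat x\ge0.55$.* Here $u=e=1$, and Lemma 7 gives $x\ge0.54$. Hence $2x-e\ge0.08$.

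Both claims follow in each case, because $u_0\le1/512$. ∎

Let $I=S\setminus\beta^*$, which contains $0$. We measure the departure from $\beta^*$ by $\Delta=\sum_i\Delta_i$, where
$$\Delta_i=\begin{cases}0,&i\in I,\\ N_i-t_i,&i\in\beta^*,\\ N_i+\ell_i,&i\notin S\cup\beta^*.\end{cases}$$
Note that $\Delta\le2b$. For $i\in S\cap\beta^*$ we have $t_i\le\delta N_i$, so $\Delta_i\ge N_i/2$.

**Lemma 9.** $V^\circ\le F_b(\beta^*)-\mu\eta\Delta/3$.

*Proof.* Let $d_i=\sigma_i^2/(\theta^2\ell_i)+\ell_i$ be the cost of making $\ell_i$ draws from $D_i$. Both allocations total $b$, so
$$\frac{V^\circ}{\theta^2}+b=2t_S+\sum_{i\notin S}e_iN_i,\qquad\frac{F_b(\beta^*)}{\theta^2}+b=\sum_{i\notin\beta^*}d_i+\sum_{i\in\beta^*}N_i .\tag{14}$$
The $\ell_i$ are proportional to the $w_i$. With $\ell_S=\sum_{i\in S}\ell_i$, this gives
$$\sum_{i\in S}d_i=\frac{t_S^2}{\ell_S}+\ell_S\ge2t_S .$$
Subtracting the identities in (14),
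$$\frac{F_b(\beta^*)-V^\circ}{\theta^2}\ge\sum_{i\in S\cap\beta^*}(N_i-d_i)+\sum_{i\in\beta^*\setminus S}(1-e_i)N_i+\sum_{i\notin S\cup\beta^*}(d_i-e_iN_i).$$
By (9) and Lemma 7, $\rho^2q_iN_i/2\le d_i\le q_iN_i/\rho$ for $i\ge1$. Also $d_i\ge2x_iN_i$ by the AM–GM inequality. We bound the three sums term by term.

- If $i\in S\cap\beta^*$, then $d_i\le2\delta N_i/\rho\le N_i/2$. The term is at least $\Delta_i/2$.
- If $i\in\beta^*\setminus S$, the term is at least $\mu\Delta_i$ by Lemma 8.
- If $i\notin S\cup\beta^*$, then $q_i\ge\delta/2$, so $d_i\ge\max\{2x_i,4u_0\}N_i$. The term is at least $\mu N_i$ by Lemma 8. It is also at least $\ell_i-N_i$. Using the first bound when $\ell_i\le2N_i$ and the second otherwise, it is at least $\mu\Delta_i/3$.

The lemma follows from $\theta^2\ge\eta$. ∎

**Lemma 10.** $V-\mathrm{OPT}\le V^\circ-F_b(\beta^*)+C\varepsilon\eta\Delta$, *and* $J\le C\varepsilon\eta\Delta$.

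*Proof.* For $i\notin I$ we have $|t_i-t_i^*|\le\Delta_i$. For $i\in I$, the differences $t_i-t_i^*=\nu_i(t_0-t_0^*)/b$ all have the same sign. Since the two totals agree, $\sum_{i\in I}|t_i-t_i^*|\le\Delta$.

The shared $U$ gives $\mathbb E_U|n_i-n_i^*|=|t_i-t_i^*|$ for $i\ge1$. Summing these, $\mathbb E_U|n_0-n_0^*|\le2\Delta$. Hence $\mathbb E_U|n_i-n_i^*|\le2\nu_i\Delta/b$ for every $i\in I$, and Lemma 7 yields
$$\sum_{i\in I}\frac{\sigma_i^2}{\nu_i^2}\,\mathbb E_U|n_i-n_i^*|\le C\eta\Delta .\tag{15}$$

Lemma 7 also gives $S\cap S^*=I$ and $S\setminus S^*=S\cap\beta^*$. Every $i$ in the symmetric difference $S\triangle S^*$ has $r_i\le2\delta$ and $\Delta_i\ge N_i/2$. Therefore
$$\sum_{i\in S\triangle S^*}\frac{\sigma_i^2}{\nu_i}=\eta\sum_{i\in S\triangle S^*}r_iN_i\le\eta\Delta .\tag{16}$$

*Rounding.* For $i\in I$, (7)–(9) give $|1/(n_in_i^*)-1/(t_it_i^*)|\le C\varepsilon/\nu_i^2$. Hence
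$$\mathbb E_U\Big[\frac1{n_i}-\frac1{n_i^*}\Big]=\mathbb E_U\frac{n_i^*-n_i}{n_in_i^*}\le\frac1{t_i}-\frac1{t_i^*}+\frac{C\varepsilon}{\nu_i^2}\,\mathbb E_U|n_i-n_i^*| .$$
For $i\in S\cap\beta^*$, use $\mathbb E_U[1/n_i]\le1/t_i+C\varepsilon/\nu_i$. For $i\notin S\cup\beta^*$, use $\mathbb E_U[1/n_i^*]\ge1/t_i^*$. Multiply by $\sigma_i^2$, sum, and apply (15) and (16). This proves the first claim.

*Weights.* For $i\in I$,
$$\frac{(a_i-a_i^*)^2}{m_i}=\frac{m_i(n_i-n_i^*)^2}{(n_in_i^*)^2}\le\frac{C\varepsilon}{\nu_i^2}\,|n_i-n_i^*| .$$
For $i\in S\triangle S^*$ the left side is at most $Cm_i/\nu_i^2\le C\varepsilon/\nu_i$. For all other $i$ it is zero. Now (15) and (16) give the second claim. ∎

### A.4 HBaS Converges Exponentially: Proof of Theorem 2

The algorithm uses at most $\sum_in_i=b$ calls, and Lemma 6 gives unbiasedness. It remains to bound $\mathbb E[V+10J]$.

**Accurate pilots, against OPT.** Lemmas 9 and 10 give
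$$V+10J\le\mathrm{OPT}-(\mu/3-C\varepsilon)\eta\Delta\le\mathrm{OPT}.$$

**Accurate pilots, against NEY.** Any number of draws from $D_i$ costs at least $2\sigma_i/\theta$, and blocking costs $N_i$. Dropping the nonnegative costs of $S\setminus\{0\}$,
$$\frac{\mathrm{NEY}}{\theta^2}+b\ge\frac{2\sigma_0}\theta+\sum_{i\notin S}N_i\min\{1,2x_i\}.$$
Since $\sum_{i\in S}\nu_i\le(1+\delta)b$, Lemma 7 gives $\sigma_S\le(1+2\delta)\sigma_0$. It also gives $\sigma_0/\theta\le b$. Thus $2t_S\le2\sigma_0/\theta+4\delta b$. Lemma 8 gives $e_i\le\min\{1,2x_i\}+4u_0$. By (14),
$$V^\circ\le\mathrm{NEY}+5\delta\theta^2b\le\mathrm{NEY}+\tfrac{5}{16}\xi\eta b .$$
By (7), (8) and Lemma 7, $V-V^\circ\le C\varepsilon\eta b$. By Lemma 10, $J\le C\varepsilon\eta b$. Since $\eta b\le\mathrm{NEY}$ by (3), we obtain $V+10J\le(1+\xi)\mathrm{NEY}$.

**Arbitrary pilots.** By (7)–(9) and Lemma 1, stratum $i$ contributes at most $C\sigma_i^2/(\pi_ib)$ to $V+10J$. Writing $p$ for the probability that $P$ is not accurate, we conclude that
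$$\mathrm{MSE}(\hat T)\le\min\{\mathrm{OPT},(1+\xi)\mathrm{NEY}\}+Cp\,\Gamma\sigma_0^2/b .\tag{17}$$
This argument applies to any nonnegative variance estimates computed from $P$.

**Failure probability.** Now fix $\varepsilon$. The estimate $\hat\sigma_i^2$ averages $k=\lfloor b_1\pi_i/8\rfloor\ge b_1\pi_i/16$ independent variables in $[0,L_i^2/2]$. Each has mean $\sigma_i^2$ and variance at most $L_i^2\sigma_i^2/2$. If $L_i=0$, the estimate is exact. Otherwise Bernstein's inequality bounds the probability that (11) fails at $i$ by
$$2\exp\Big(-\frac{k\varepsilon^2(\sigma_i^2+\omega_i\sigma_0^2)}{2L_i^2}\Big)\le2\exp\Big(-\frac{\varepsilon^2b_1}{32H}\Big).$$
A union bound, (17) and (3) prove both displayed claims.

Under the fourth-moment assumption, each pair statistic has variance at most $\kappa\sigma_i^4$. Form $j=\lfloor k/\lceil8\kappa/\varepsilon^2\rceil\rfloor$ batches of $\lceil8\kappa/\varepsilon^2\rceil$ statistics. Let $\hat\sigma_i^2$ be the median of the batch means, or zero if $j=0$. By Chebyshev's inequality, each batch violates (11) with probability at most $1/8$. By Hoeffding's inequality, the median violates it with probability at most $e^{-j/4}\le2e^{-cb_1\pi_i/\kappa}$. Apply (17) again. ∎

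### A.5 HBaS Outperforms or Matches BaS and WWJ: Proof of Theorem 3

**Part 1.** Let $\beta$ minimize $F_{b_2}$, and let $t_i'$ be its sample sizes at budget $b_2$. Comparing with full blocking gives $t_0'\ge b_2-\alpha b\ge\rho b/2$. Hence $t_i'\ge\rho\nu_i/2$ for $i\notin\beta$.

Raising the budget to $b$ increases each such size by at least $b_1t_i'/b\ge\rho b_1\pi_i/2$. By (6), this is at least $1$ for $i\ge1$ and at least $K$ for $i=0$. So $n_i(\beta)\ge t_i'$ for every $U$, and $\mathrm{OPT}\le F_{b_2}(\beta)$. Apply Theorem 2.

**Part 2.** Let $\beta$ minimize $F_b$. Similarly, $t_i(\beta)\ge\rho\nu_i$ for $i\notin\beta$. So rounding changes each of these sizes by a relative amount at most $1/(\rho\pi_{\min}b)\le1/8$. The identity
$$\mathbb E\frac1n=\frac1t+\mathbb E\frac{(n-t)^2}{t^2n}\qquad(t=\mathbb En)$$
gives $\mathrm{OPT}\le(1+C(\pi_{\min}b)^{-2})F_b(\beta)$. Apply Theorem 2 and (3). By the law of total variance,
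$$\mathrm{MSE}^{(\mathrm{WWJ})}\ge\frac1b\sum_i\frac{\sigma_i^2}{w_i}=F_b(\emptyset).$$

**Part 3.** Put $n=n_0-2m_0$, so that $4\le n\le N_0$. Lemma 1 gives $\varphi(N_0,n)\le1/n-1/(2N_0)$. In (10), only the conditional variance of $Y_0$ changes, and its coefficient is at least $1/9$. The MSE therefore falls by at least $\sigma_0^2/(18N_0)$. Under the stated condition on $b_1$, this exceeds the remainder in Theorem 2. ∎

### A.6 Selection Is Slow: Proof of Theorem 4

Take $N_1=\alpha b$ and $w_1=\alpha/2$, with uniform weights within each stratum. Put $\lambda=\rho/w_0<1$ and $d=1/(16\lceil\sqrt{b_1}\rceil)$. Let $N_0$ be a large multiple of $1/d$.

On $D_0$, let $g=1$, and let a uniformly random fraction $p\in\{\frac14-d,\frac14+d\}$ of the tuples match. Then $\sigma_0^2=N_0^2p(1-p)$. On $D_1$, fix $\lfloor N_1/2\rfloor$ matches, and choose a constant attribute so that
$$\rho\sigma_1^2/w_1=\tfrac3{16}(1-\lambda)N_0^2 .$$
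We have $\pi_1\ge\alpha/2$, $L_i^2\le8\sigma_i^2$ and $\sigma_1\le C\sigma_0$. So all these instances lie in $\mathcal C(C)$. Moreover,
$$\frac{F_b(\emptyset)}{F_b(\{1\})}=\lambda+(1-\lambda)\frac{3/16}{p(1-p)} .$$
This ratio is at least $1+cd$ for $p=\frac14-d$, and at most $1-cd$ for $p=\frac14+d$.

As $N_0\to\infty$, the first $b_1$ distinct labels read from $D_0$ converge in total variation to independent Bernoulli$(p)$ variables, uniformly over rules. The two product laws have Kullback–Leibler divergence at most $32b_1d^2\le1/8$. By Pinsker's inequality, the two transcript laws are within $1/4+o(1)\le1/3$ in total variation.

For one value of $p$, the rule therefore selects the worse set with probability at least $1/3$. The same holds for some fixed placement of the matches. ∎

### A.7 The Exponent Is Optimal: Proof of Theorem 5

**Instances.** Put $N=\alpha b/K$, $B=\rho b$ and $h=64K/(\alpha\rho^2\bar H)\le1/2$. Let $N_0=2M$. Below, $o(1)$ refers to $M\to\infty$ with $b,K,\bar H,\alpha$ fixed, uniformly over algorithms.

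Use uniform weights within strata, with $w_i/w_0=N/(4b)$ for $i\ge1$. For large $M$, the tuples of $D_0$ have the lowest weights, as in [1]. Set $g=1$ on $D_0$ and $g=\gamma>0$ elsewhere, where
$$\gamma^2h(1-h)=2M^2/B^2 .$$
Consider all labelings with exactly $M$ matches in $D_0$. They have $\sigma_0=M$ and $L_0=2M$. For $i\ge1$, they have
$$\pi_i=\frac N{4b},\qquad\omega_i=\frac{N^2}{4b^2},\qquad L_i\le\gamma N,\qquad\sigma_i\le\frac{\gamma N}2 .$$
Consequently,
$$H\le\max\Big\{4,\frac{32K}{\alpha\rho^2h(1-h)}\Big\},\qquad\Gamma\le1+\frac{2\alpha}{\rho^2h(1-h)},\qquad\frac1{\pi_{\min}}=\frac{4K}\alpha .$$
All three are at most $\bar H$. Let $R^*$ be the algorithm's largest value of $\mathrm{MSE}/\mathrm{OPT}-1$ on this finite family. We may assume that it is finite.

**A Bayes bound.** Let $A\subseteq D\setminus D_0$. Place the $M$ matches of $D_0$ uniformly at random. Independently, give the tuples of $A$ independent Bernoulli$(h)$ labels, and give all remaining tuples label zero.

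Let $z$ and $z_A$ be the expected numbers of unread tuples in $D\setminus D_0$ and in $A$. We claim that
$$\mathbb E(\hat T-T)^2\ge(1-o(1))\frac{M^2}{B+z}+\frac{2M^2}{B^2}z_A .\tag{18}$$

Let $\mathcal T$ be the transcript, including the algorithm's randomness. Given $\mathcal T$, the unread labels in $A$ remain independent Bernoulli$(h)$. Hence
$$\mathbb E(\hat T-T)^2=\mathbb E\big(\hat T-\mathbb E[T\mid\mathcal T]\big)^2+\gamma^2h(1-h)z_A .$$

Let $\Lambda$ be the likelihood ratio of the transcript when $D_0$ has $M+1$ matches instead of $M$. It is the same function of $\mathcal T$ for every labeling outside $D_0$. Unbiasedness gives $\mathbb E[(\hat T-T)(\Lambda-1)]=1$. Since $\Lambda$ is a function of $\mathcal T$, we may replace $T$ here by $\mathbb E[T\mid\mathcal T]$. By Cauchy–Schwarz,
$$\mathbb E\big(\hat T-\mathbb E[T\mid\mathcal T]\big)^2\ge1/\mathbb E(\Lambda-1)^2 .$$

The running likelihood ratio is a martingale. Suppose a new tuple of $D_0$ is read when $j$ matches and $j'$ non-matches remain. The ratio is multiplied by $1+1/j$ on a match and by $1-1/j'$ otherwise. This factor has mean one and variance $1/(jj')\le(M-b)^{-2}$.

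The ratio never exceeds $(1+1/(M-b))^b=1+o(1)$. The expected number of tuples read in $D_0$ is at most $B+z$. Summing the variances of the increments gives
$$\mathbb E(\Lambda-1)^2\le(1+o(1))(B+z)/M^2 ,$$
which proves (18).

**First prior.** Take $A=D\setminus D_0$, so that $z_A=z$. Full blocking shows that $\mathrm{OPT}\le M^2/B$. Using $1/(B+z)\ge1/B-z/B^2$ in (18),
$$R^*\ge z/B-o(1).\tag{19}$$

**Second prior.** Take $A=D_2\cup\dots\cup D_K$, so that $\sigma_1=0$. For $\beta=\{2,\dots,K\}$ we have $\rho N/4\le t_1(\beta)\le N/4$, and hence $1\le n_1(\beta)\le N/2$. Thus $\mathrm{OPT}\le M^2/(B+N/2)$.

Let $z_1$ be the expected number of unread tuples in $D_1$ under this prior. Using $1/(B+z_1+z_A)\ge1/(B+z_1)-z_A/B^2$ in (18),
$$1+R^*\ge(1-o(1))\frac{B+N/2}{B+z_1}.\tag{20}$$

**Combining the priors.** If $z_1\le N/4$, then (20) gives $R^*\ge N/(4b)-o(1)$.

Otherwise, observe that the second prior is the first conditioned on $D_1$ having no matches. That event has probability $(1-h)^N$. So the quantity $z$ in (19) is at least $(1-h)^NN/4$.

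In both cases,
$$R^*\ge\frac{\alpha}{4K}(1-h)^N-o(1).$$
Finally, $(1-h)^N\ge e^{-2hN}=\exp\big(-128b/(\rho^2\bar H)\big)$. Taking $M$ large completes the proof. ∎
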